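# Spy vs. Clock: Rumor Source Obfuscation under Random Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive diffusion hides the author of a message from an adversary who sees a snapshot of its spread. On a regular tree it runs at half the speed of flooding. Its analysis assumes that every transmission takes exactly one time unit, whereas real delays are random, and a protocol can lengthen them but cannot shorten them. We determine what anonymity costs in that setting, on regular and random irregular trees with independent, possibly heavy-tailed link delays $\tau$.

Let $\mu$ be the mean number of children of a node, and let $a$ be the time per hop of the fastest path. Flooding spreads at the exponential rate $\alpha$ solving $\mu\,\mathbb E e^{-\alpha\tau}=1$. We prove that the supremum of the rates at which the source can hide among a constant fraction of the recipients is the solution $\alpha^*$ of
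$$\mu\,\mathbb E e^{-\alpha^*(\tau+a)}=1 .$$
The slowdown $\alpha/\alpha^*$ equals two for constant delays and is strictly smaller for every other distribution. The rate is approached by a new protocol, *backdated diffusion*, in which the source forges the past of an ordinary recipient. We also find the complete trade-off between spreading rate and anonymity.

## 1. Introduction

An anonymous messaging platform can strip a post of its author's name and still reveal the author through the set of people who have received it. A message that spreads freely leaves its source near the center of that set. Fanti, Kairouz, Oh and Viswanath [5] showed that the platform can prevent this by inserting artificial delays. On a regular tree, their adaptive diffusion makes nearly all recipients equally likely sources and only doubles the spreading time.

Their motivation is that messages in a social network wait for random lengths of time, until a user logs in or approves a post. Their model then replaces each waiting time by one time unit. The protocols rely on this, because they keep the infected set a balanced tree on a fixed schedule. With random delays, the boundary of that tree contains exponentially many late links.

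We ask whether the source can still be hidden when the natural delays are random, and at what speed. It can, and relative to flooding, random delays always make anonymity cheaper.

**Related work.** Shah and Zaman [17] showed that the source of an uncontrolled diffusion on a regular tree can be found with constant probability. Khim and Loh [10], following Bubeck, Devroye and Lugosi [3], gave lists of bounded size that contain it with high probability. We use their list criterion, and like them we start our attack from the centroid.

The sequels [6, 7] to [5] retain unit delays. They show that adaptive diffusion loses perfect obfuscation on random irregular trees. They also propose steering it toward large neighborhoods, which helps in simulations. Rácz and Richey [16] study repeated messages and local spreading for adaptive diffusions on regular trees. Luo, Tay and Leng [12] maximize the infection size subject to a given distance between the source and the Jordan center, with deterministic link speeds. Their strategy, like ours, runs one path at full speed and restrains the side branches. We know of no earlier obfuscation guarantee, or limit on obfuscation, for protocols subject to random natural delays.

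Our tools come from branching processes. They are the spinal change of measure [13, 14], the construction of a population backward from a typical member [1, 15], and the theory of the first birth in a generation [2, 8, 11].

**Model.** As in [6], the contact network $G$ is a tree with independent degrees distributed as $D$. The source $v^*$ has $D$ children and every other node has $D-1$. We assume $2\le D\le\Delta$ and $\mu=\mathbb E[D-1]>1$. This includes every $d$-regular tree with $d\ge3$.

The links carry independent delays distributed as $\tau\in(0,\infty)$, with $\mathbb E\tau^b<\infty$ for some $b>0$. Exponential, geometric and power-law delays all qualify. We write $t(u,v)$ for the total delay on the path between $u$ and $v$, and $|u|$ for the hop distance from $v^*$ to $u$. Probabilities include the randomness of $G$.

**Adversary.** At a time $T$ unknown to the protocol, the adversary sees $G$ and the infected set $V_T$, of size $N_T$. It knows $T$ and the protocol, and outputs a nonempty list $L_T$ of suspects. Its rule may be randomized. Since it has no prior information about the source, the rule must commute with isomorphisms of the pair $(G,V_T)$. For our protocols, the maximum likelihood estimator with uniform tie-breaking is one such rule, with $|L_T|=1$.

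**Spreading.** The source is infected at time $0$. If a node is infected at time $s$, its link $e$ to a child becomes ready at time $s+\tau_e$. Only then does the protocol learn $\tau_e$. It may deliver the message at that moment, later, or never. As in [5], infected nodes exchange control messages instantaneously. The protocol may consult $G$.

We say that a protocol has *order-optimal obfuscation* if for every $\delta>0$ there are a constant $C$ and events $E_T$, with $\liminf_T\mathbb P(E_T)\ge1-\delta$, such that every adversary satisfies
$$\mathbb E\Big[\frac{N_T}{|L_T|}\,\mathbf 1\{v^*\in L_T\}\,\mathbf 1_{E_T}\Big]\le C. \tag{1}$$
A list drawn blindly from $V_T$ scores $1$ when $E_T$ is the whole space. Condition (1) implies that a list of at most $\varepsilon N_T$ nodes succeeds with probability at most $\delta+C\varepsilon+o(1)$. It is weaker than the perfect obfuscation of [5], because it allows a constant factor and an exceptional event.

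Three constants describe the answer. Put
$$\psi(\theta)=\log\big(\mu\,\mathbb E e^{-\theta\tau}\big),\qquad x_\theta=-\psi'(\theta)\quad(\theta>0).$$
The function $\psi$ is convex and decreases strictly from $\psi(0)=\log\mu$ to $-\infty$. Define the positive numbers $\alpha$, $a$ and $\alpha^*$ by
$$\psi(\alpha)=0,\qquad a=\sup_{\theta>0}\frac{-\psi(\theta)}{\theta},\qquad \psi(\alpha^*)=a\alpha^*. \tag{2}$$
Flooding, which adds no delay, infects $e^{\alpha T+o(T)}$ nodes by time $T$. It first reaches distance $k$ at time $(a+o(1))k$ [2, 8, 11].

**Key insights.** First, the infected set need not be symmetric. It suffices that it look like an ordinary diffusion, started elsewhere, in which the source is a typical recipient. The protocol arranges this by inventing delays for a path along which the message could have reached the source.

Second, that path is really traversed in the opposite direction, and its true delays need not resemble the invented ones. It can therefore be one of the fastest paths in the tree. The search for such a path is hidden inside a region that will be infected anyway.

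**Contributions.** We show that $\alpha^*$ is the supremum of the spreading rates compatible with order-optimal obfuscation (Theorem 3.1). The converse holds even for protocols that know all delays in advance. With unit delays, the theorem gives order-optimal obfuscation on the irregular trees of [6], at rates approaching the best possible. We then determine how much anonymity survives at every rate up to $\alpha$ (Theorem 4.1).

**Organization.** Section 2 isolates the ideas behind the converse and the protocol. Section 3 gives the protocol and the main theorem, and Section 4 gives the full trade-off. Section 5 discusses limitations. The longer proofs are in the appendices.

## 2. Warm-up Examples

### 2.1 Spreading with unit delays

We first explain why the factor of two in [5] cannot be improved.

**Proposition 2.1.** *Let $G$ be $d$-regular with $d\ge3$, and let $\tau=1$. There is an adversary whose list has at most $2(T+1)(d-1)^{T/2}$ nodes and contains the source under every protocol.*

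*Proof.* Pick a random node $o\in V_T$, and split $V_T$ into *spheres* according to the distance from $o$. Let $u$ lie in the same sphere as $v^*$. Let $y$ be the last common node of the paths from $v^*$ to $u$ and to $o$. Since $u$ and $v^*$ are equally far from $o$,
$$u\text{ lies exactly }|y|\text{ generations below }y. \tag{3}$$
Hence $2|y|\le T$, and the sphere of $v^*$ has at most $\sum_{j\le T/2}(d-1)^j\le2(d-1)^{T/2}$ nodes. List all spheres of radius at most $T$ that are this small. ∎

The message thus travels $j$ hops along a single path and then $j$ hops in many directions. With random delays the first leg takes time at least about $aj$. This is the origin of the extra delay $a$ per hop in (2).

### 2.2 Spreading with a forged past

A *spine* is a ray $\xi_0=v^*,\xi_1,\xi_2,\dots$ leading away from the source. It plays the role of the sequence of virtual sources in [5]. The *side branch* $S_j$ is the subtree of $\xi_j$ with the subtree of $\xi_{j+1}$ removed.

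Fix $\theta>0$. Independently of the network, draw independent *forged delays* $\hat\tau_1,\hat\tau_2,\dots$ with law
$$\mathbb P(\hat\tau\in ds)=\frac{e^{-\theta s}\,\mathbb P(\tau\in ds)}{\mathbb Ee^{-\theta\tau}} .$$
Their mean is $x_\theta$. Let $B_0$ be an independent exponential variable of rate $\theta$, and define the *budgets* $B_j=B_0+\hat\tau_1+\dots+\hat\tau_j$.

Let $H_j=S_0\cup\dots\cup S_j$, rooted at $\xi_j$. The *apparent delay* of the spine link $\xi_{i-1}\xi_i$ is $\hat\tau_i$, and that of any other link is its true delay. Write $\sigma(u)$ for the total apparent delay from $\xi_j$ to $u$. For $u\in S_i$ with $i\le j$,
$$\sigma(u)=B_j-B_i+t(\xi_i,u). \tag{4}$$
So if each $\xi_i$ floods its side branch for time $B_i$, the result in $H_j$ looks like a single flood of duration $B_j$ from $\xi_j$. The source belongs to the set of *candidates*
$$\mathcal C_j=\{u\in H_j:\ u\text{ is }j\text{ hops from }\xi_j,\ \sigma(u)\le B_j\}.$$

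Call a joint law of the network, spine and budgets *unbiased* if it is generated as follows.

- The source has $D$ children. Each later spine node has $k$ children with probability $k\,\mathbb P(D-1=k)/\mu$. The next spine node is a uniformly chosen child.
- Nodes and links off the spine are sampled independently as in the model.
- The sequence of true delays on the spine has an arbitrary law. This sequence and the budget sequence are independent of each other and of everything else.

On a regular tree, a uniformly random ray gives an unbiased law.

**Proposition 2.2.** *Let $\mathbb Q$ be unbiased and fix $j\ge 0$. Order the children of each node of $H_j$ uniformly at random. Let $\mathbf t$ be the resulting ordered tree with its apparent delays, and let $U$ be the position of $v^*$ in it. Let $\nu$ be the law of an ordered tree with independent offspring numbers $D-1$ and independent delays $\tau$. Then*
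$$\mathbb Q(\mathbf t\in d\mathbf t,\ U=u,\ B_j\in dz)=\theta e^{-\theta z-j\psi(\theta)}\,\mathbf 1\{u\in\mathcal C_j\}\,\nu(d\mathbf t)\,dz. \tag{5}$$
*In particular, given $\mathbf t$ and $B_j$, the source is uniform on $\mathcal C_j$.*

The proof is in Appendix A. A random ray is slow, since it takes time $\mathbb E\tau$ per hop, which may be infinite. A ray that always takes the first ready link is faster, but it leaves unusually slow links beside it, and (5) fails. The next section constructs a spine that is both nearly fastest and nearly unbiased.

## 3. Backdated Diffusion

The protocol has parameters $\theta\in(0,\alpha^*]$, $c>a$ and $\kappa\in[0,1)$. Here $c$ is the time allowed per spine hop, and $\kappa$ is a rate at which all budgets are extended. There is also a *truncated* version, which keeps the hop counter of the Tree Protocol of [5].

Fix $a<c_0<c_1<c$. Cramér's theorem [4] states that for independent copies $\tau_i$ of $\tau$,
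$$\lim_{n\to\infty}\frac1n\log\big(\mu^n\,\mathbb P(\tau_1+\dots+\tau_n\le nx)\big)=\inf_{\lambda\ge0}\big(\psi(\lambda)+\lambda x\big). \tag{6}$$
The right side is positive at $x=c_0$, because $\psi(\lambda)\ge-a\lambda$ and $\psi$ is positive near $0$. We can therefore fix $n$ such that
$$q:=\mathbb P(\tau_1+\dots+\tau_n\le c_0n)>\mu^{-n}.$$
Fix an integer $p\ge5/b$, and set
$$k_i=i+n\,i^{p+2},\qquad s_i=i^{p+1}+c_0n\,i^{p+2},\qquad \ell_i=k_1+\dots+k_{i-1}.$$
Then $s_i/k_i\to c_0$ and $k_i/\ell_i\to0$.

Stage $i$ extends the spine by $k_i$ links from $y_i=\xi_{\ell_i}$. A downward path of $k_i$ links from $y_i$ is *fast* if both of the following hold:

- each of its first $i$ links has delay at most $i^p$;
- each of the following $i^{p+2}$ consecutive groups of $n$ links has total delay at most $c_0n$.

A fast path has total delay at most $s_i$. Its first $i$ links are almost unconstrained, so the choice among fast paths averages over many independent subtrees. This is what removes the selection bias. Let $M_i(y)$ be the number of nodes of $G$ that are $i$ generations below $y$.

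> **Protocol 1: Backdated diffusion**
>
> 1. Draw the budgets $B_j$ as in Section 2.2.
> 2. For $i=1,2,\dots$, start stage $i$ at time $c_1\ell_i$ or at the end of stage $i-1$, whichever is later. Call the stage *covered* if $k_i\le\ell_i$ and $s_i\le B_{\ell_i}$.
>    - If the stage is covered, *scout* for time $s_i$. Every node $u$ at most $k_i$ generations below $y_i$ with $t(y_i,u)\le s_i$ is infected $t(y_i,u)$ after the start of the stage. If there is a fast path, choose one with probability proportional to $M_{i+1}$ of its endpoint, and append it to the spine.
>    - If the stage is not covered or has no fast path, append a uniformly chosen downward path of $k_i$ links and send the message along it.
> 3. *Release* $S_j$ at the time $r_j$, the later of $cj$ and the end of the stage that selects $\xi_{j+1}$. Unless it already has the message, a node $u\in S_j$ receives it at the first time $s$, if there is one, at which
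> $$t(\xi_j,u)\le\min\{s-r_j,\ B_j+\kappa s\}. \tag{7}$$
> In the truncated version, step 3 applies only to nodes within $j$ hops of $\xi_j$.

The right side of (7) grows at rate at most one. Hence no link is used before it is ready, and each delivery time can be computed when the link becomes ready. The weights $M_{i+1}$ matter only on irregular trees. They follow the preferential attachment idea of [6, 7], with a growing horizon.

**Theorem 3.1.** *In the model of Section 1, the following hold as $T\to\infty$.*

*(a) For every $\varepsilon>0$ there is an adversary with $|L_T|\le e^{(\alpha^*+\varepsilon)T}$ for large $T$ such that $\mathbb P(v^*\in L_T)\to1$ under every protocol. Consequently, every protocol with order-optimal obfuscation satisfies $\mathbb P(N_T\le e^{(\alpha^*+\varepsilon)T})\to1$ for all $\varepsilon>0$.*

*(b) For every $c>a$, truncated backdated diffusion with $\theta=\alpha^*$ and $\kappa=0$ has order-optimal obfuscation, and*
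$$\frac{\log N_T}{T}\longrightarrow\alpha^*\,\frac{a+x_{\alpha^*}}{c+x_{\alpha^*}}\quad\text{in probability.}$$
*This rate tends to $\alpha^*$ as $c\downarrow a$.*

*(c) We have $1<\alpha/\alpha^*\le2$, with equality on the right if and only if $\tau$ is constant.*

The proof is in Appendix B. The ratio $\alpha/\alpha^*$ is the factor by which anonymity lengthens the time needed to reach a large audience.

For exponential delays of mean one on the $d$-regular tree, the model of [17], we have $\alpha=d-2$. The constant $a$ is the root in $(0,1)$ of $(d-1)ae^{1-a}=1$, and $\alpha^*$ solves $(1+\alpha^*)e^{a\alpha^*}=d-1$.

| $d$ | $\alpha$ | $a$ | $\alpha^*$ | slowdown |
|---|---|---|---|---|
| 3 | 1 | 0.232 | 0.700 | 1.43 |
| 4 | 2 | 0.141 | 1.446 | 1.38 |
| 10 | 8 | 0.043 | 5.975 | 1.34 |

## 4. General Spreading Rates

A designer may prefer to spread faster than $\alpha^*$ and accept a smaller crowd to hide in. Call a pair $(g,\beta)\in[0,\infty)^2$ *achievable* if some protocol satisfies, for every $\varepsilon>0$ and every adversary,
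$$\mathbb P\big(N_T\ge e^{(g-\varepsilon)T}\big)\to1,\qquad \mathbb P\big(v^*\in L_T,\ |L_T|\le e^{(\beta-\varepsilon)T}\big)\to0 .$$
For $0\le g\le\alpha$, define
$$\beta^*(g)=\min_{0\le\theta\le\alpha^*}\Big[\theta+\frac{\alpha-g}{a\alpha}\big(\psi(\theta)-a\theta\big)\Big]. \tag{8}$$
This function is continuous, with $\beta^*(0)=\alpha^*$ and $\beta^*(\alpha)=0$.

**Theorem 4.1.** *The closure of the set of achievable pairs is*
$$\{(g,\beta):\ 0\le g\le\alpha,\ 0\le\beta\le\beta^*(g)\}.$$
*Every point of this set is a limit of pairs achieved by untruncated backdated diffusion with $\kappa>0$. These protocols eventually deliver the message to every node.*

The proof is in Appendix C. For unit delays, (8) reads $\beta^*(g)=\min\{\alpha/2,\ \alpha-g\}$. For every delay law, $\beta^*(g)>0$ whenever $g<\alpha$. Thus any loss of rate, however small, is enough to hide the source among exponentially many nodes.

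## 5. Discussion

Our guarantees are asymptotic, and the constant in (1) depends on $\delta$ and $c$. We have not shown that order-optimal obfuscation is possible at the rate $\alpha^*$ itself. We also do not know which rates, if any, permit the sharper $(1+o(1))/N_T$ guarantee of [5] under random delays. In our protocol, the side branches that are still growing contain none of the candidates.

The analysis uses a tree network, instantaneous control messages and a single snapshot. It also assumes that every link eventually becomes ready. Users who never forward correspond to an atom of $\tau$ at infinity. Equation (2) still makes sense when flooding can survive, but the spine can then die, and our construction would need to be modified.

## Appendix A. Proof of Proposition 2.2

This is the spinal calculation of [13, 14], read from $\xi_j$ toward the source.

For $1\le i\le j$, rerooting replaces the child $\xi_{i+1}$ of $\xi_i$ by $\xi_{i-1}$, so the number of children is unchanged. The probability that $\xi_i$ has $k$ children in $H_j$, with $\xi_{i-1}$ in a specified position, is therefore $\mathbb P(D-1=k)/\mu$. The source loses its child $\xi_1$ and keeps $D-1$ children, like an ordinary node. Each apparent delay $s$ on the spine has density $e^{-\theta s}/\mathbb Ee^{-\theta\tau}$ with respect to the law of $\tau$. All other degrees and delays have their ordinary laws.

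Multiplying these factors gives, for every $u$ in generation $j$ of $\mathbf t$,
$$\mathbb Q(\mathbf t\in d\mathbf t,\ U=u)=e^{-\theta\sigma(u)-j\psi(\theta)}\,\nu(d\mathbf t).$$
Given $\mathbf t$ and $U=u$, the budget $B_j=\sigma(u)+B_0$ has density $\theta e^{-\theta(z-\sigma(u))}$ on $z\ge\sigma(u)$. The product of the two expressions is (5). ∎

## Appendix B. Proof of Theorem 3.1

The lemmas cover general parameters, so that they also serve for Theorem 4.1. Constants $C,C',\dots$ may depend on the model and the protocol parameters.

### The converse

**Lemma B.1.** *Let $g\in[0,\alpha]$ and $\varepsilon>0$. There is an adversary with $|L_T|\le e^{(\beta^*(g)+\varepsilon)T}$ for large $T$ such that, under every protocol,*
$$\mathbb P(N_T\ge e^{gT},\ v^*\notin L_T)\to0 .$$
*Also, $\mathbb P(N_T>e^{(\alpha+\varepsilon)T})\to0$.*

*Proof.* We use only that $V_T$ is connected, contains $v^*$, and lies in $\{u:t(v^*,u)\le T\}$. Let $0<\zeta\le\min\{1,a/2\}$ and $K=4/a$. The constants $C,C',C''$ below do not depend on $\zeta$.

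*No path is too fast.* Choose $\lambda>0$ with $\psi(\lambda)+\lambda(a-\zeta)<0$. By the exponential Markov inequality, the expected number of nodes $y$ with $t(v^*,y)<(a-\zeta)|y|-\zeta T$ is at most
$$\Delta e^{-\lambda\zeta T}\sum_{j\ge0}e^{j(\psi(\lambda)+\lambda(a-\zeta))}\to0 .$$
Hence, with probability tending to one, all $y\in V_T$ satisfy
$$|y|\le KT,\qquad t(v^*,y)\ge a|y|-(K+1)\zeta T. \tag{9}$$

*No subtree is too large.* For fixed $\vartheta\in[0,\alpha]$ and $y\ne v^*$, let
$$W_k(y)=e^{-k\psi(\vartheta)}\sum_u e^{-\vartheta t(y,u)},$$
where $u$ ranges over the nodes $k$ generations below $y$. This has mean one.

Each integer moment of $W_k$ is bounded in $k$, by the recursion of [9]. Indeed, $W_{k+1}=\sum_{i\le D-1}A_iW_k^{(i)}$, where $A_i=e^{-\vartheta\tau_i-\psi(\vartheta)}\le1$ and the $W_k^{(i)}$ are independent copies of $W_k$. Expand the $m$th power, for $m\ge2$. The diagonal terms contribute $e^{\psi(m\vartheta)-m\psi(\vartheta)}\mathbb EW_k^m$, and this coefficient is less than one. The other terms are bounded in number and involve only lower moments. Induction on $m$ proves the claim.

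There are at most $e^{CT}$ pairs $(y,k)$ with $|y|,k\le KT$. Markov's inequality with a large $m$ shows that, with probability tending to one, $W_k(y)\le e^{\zeta T}$ for all of them. Let $N(y,k)$ count the infected nodes $k$ generations below $y\in V_T\setminus\{v^*\}$. Each such node $u$ has $t(y,u)\le T-t(v^*,y)$. Together with (9), this gives
$$N(y,k)\le\exp\big(\vartheta(T-a|y|)+k\psi(\vartheta)+C\zeta T\big). \tag{10}$$
We use (10) for $\vartheta=\alpha$ and for $\vartheta=\theta$, a minimizer in (8). Taking $\vartheta=\alpha$, and summing over $k\le KT$ and the children of $v^*$, proves the last assertion of the lemma.

*The list.* Let $o$ be a uniformly chosen centroid of $V_T$, that is, a node whose removal leaves no component larger than $N_T/2$. Put $h=|o|$, and suppose $N_T\ge e^{gT}$. If $h\ge1$, the subtree of $o$ contains at least $N_T/2$ infected nodes. So (10) with $\vartheta=\alpha$ gives, for large $T$,
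$$h\le\frac{\alpha-g}{a\alpha}\,T+C'\zeta T .$$
This also holds if $h=0$.

Since $\theta\le\alpha^*$, we have $\psi(\theta)-a\theta\ge0$. By (3) and (10), the sphere about $o$ that contains $v^*$ has size at most
$$1+\sum_{j=1}^h\exp\big(\theta T+j(\psi(\theta)-a\theta)+C\zeta T\big)\le e^{(\beta^*(g)+C''\zeta)T}.$$
Take $\zeta$ with $C''\zeta\le\varepsilon/2$. The adversary lists all spheres about $o$ of radius at most $KT$ and size at most $e^{(\beta^*(g)+\varepsilon/2)T}$. ∎

### The spine

Let $\mathbb P$ be the joint law of the network, budgets and spine under Protocol 1. Let
$$\pi_i=\mathbb P(\tau\le i^p)^i\,q^{\,i^{p+2}}$$
be the probability that a given path in stage $i$ is fast. Consider $I\ge2$ large enough that $\pi_i>0$ for all $i\ge I$. Let $\mathbb Q_I$ be the unbiased law whose true spine delays are independent copies of $\tau$, conditioned separately in each stage $i\ge I$ to form a fast path.

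**Lemma B.2.** *There are increasing events $\mathcal A_I$ with $\mathbb P(\mathcal A_I)\to1$, and constants $C_I$, such that every event $E$ satisfies*
$$\mathbb P(E\cap\mathcal A_I)\le C_I\,\mathbb Q_I(E). \tag{11}$$
*On $\mathcal A_I$, every stage $i\ge I$ is covered and has a fast path.*

*Proof.* For $i\ge2$, write $M_i=M_i(y_i)$. Let $Z_i$ be the sum of $M_{i+1}(y)$ over the endpoints $y$ of the fast paths from $y_i$. Let $\mathcal F_i$ be generated by all the budgets, the spine up to $y_i$, the first $\ell_i+i$ generations of $G$, and the delays in the first $\ell_i$ generations. The choices before stage $i$ use no other information about the network. Given $\mathcal F_i$, the rest of the network therefore has its original law, and
$$\mathbb E[Z_i\mid\mathcal F_i]=M_i\,\pi_i\,\mu^{k_i+1}.$$

*Step 1: $M_i$ is large.* For positive i.i.d. variables $X_1,\dots,X_R$, the inequality between the arithmetic and harmonic means gives
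$$\mathbb E\Big[\frac{R}{X_1+\dots+X_R}\Big]\le\mathbb E\Big[\frac1{X_1}\Big]. \tag{12}$$
Applied one generation at a time, this gives $\mathbb E[1/M_i(y)]\le\gamma^i$ for a fixed node $y\neq v^*$, where $\gamma=\mathbb E[1/(D-1)]<1$.

Now condition on the budgets, on $y_{i-1}$, and on the first $\ell_i$ generations with their delays. The values $M_i(y)$ at the possible choices of $y_i$ are then i.i.d. The choice is either uniform or proportional to these values, and in the second case $\mathbb E[1/M_i]$ is the left side of (12). In both cases $\mathbb E[1/M_i]\le\gamma^i$.

*Step 2: $Z_i$ is concentrated.* Let $Y_i\ge Z_i$ be the same sum without the condition on the first $i$ links. Given $\mathcal F_i$, it is a sum of $M_i$ i.i.d. terms. Each term is a sum of $R$ independent copies of $M_{i+1}(y)$, where $R$ is a generation size of a Galton–Watson process with bounded offspring of mean $\mu^nq>1$.

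Generation sizes of a supercritical process with bounded offspring have a uniformly bounded ratio of variance to squared mean. This applies to $R$ and to $M_{i+1}(y)$, and hence to each term. With $\bar Y_i=\mathbb E[Y_i\mid\mathcal F_i]$, we obtain
$$\mathbb E\big[(1-Z_i/\bar Y_i)_+\mid\mathcal F_i\big]\le\frac{\mathbb E\big[\,|Y_i-\bar Y_i|+Y_i-Z_i\mid\mathcal F_i\big]}{\bar Y_i}\le CM_i^{-1/2}+i\,\mathbb P(\tau>i^p).$$
The last term is $O(i^{-4})$, because $pb\ge5$. Since $\mathbb E[Z_i\mid\mathcal F_i]\le\bar Y_i$, Markov's inequality shows that
$$Z_i\ge(1-i^{-2})\,M_i\,\pi_i\,\mu^{k_i+1} \tag{13}$$
fails with probability $O(i^2\gamma^{i/2}+i^{-2})$. This is summable.

Moreover, $B_{\ell_i}/\ell_i\to x_\theta>0$ almost surely, so all but finitely many stages are covered. Let $\mathcal A_I$ be the event that every stage $i\ge I$ is covered and satisfies (13). The Borel–Cantelli lemma gives $\mathbb P(\mathcal A_I)\to1$.

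*Step 3: the likelihood ratio telescopes.* Fix $m>I$. We compute densities on $\mathcal F_m$ with respect to the original law of the network and budgets, times counting measure on paths of length $\ell_m$ from $v^*$. Let $\chi$ indicate that the path is fast in stages $I,\dots,m-1$.

Where the conditions of $\mathcal A_I$ hold for these stages, the density of $\mathbb P$ is at most
$$\chi\prod_{i=I}^{m-1}\frac{M_{i+1}}{Z_i}\le2\chi\,\frac{M_m}{M_I}\,\mu^{\ell_I+I-\ell_m-m}\prod_{i=I}^{m-1}\pi_i^{-1}.$$
Here we bounded the earlier selection probabilities by one and used $\prod_{i\ge2}(1-i^{-2})=1/2$.

Under $\mathbb Q_I$, the first $k$ generations of $G$ with a specified spine have density $1/(\deg(v^*)\mu^{k-1})$. Take $k=\ell_m+m$, sum over the $M_m$ continuations of the spine, and include the conditioning of the delays. The density of $\mathbb Q_I$ on $\mathcal F_m$ is then
$$\chi\,\frac{M_m}{\deg(v^*)}\,\mu^{1-\ell_m-m}\prod_{i=I}^{m-1}\pi_i^{-1}.$$
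Since $M_I\ge1$, (11) holds for $E\in\mathcal F_m$ with $C_I=2\Delta\mu^{\ell_I+I}$. This constant does not depend on $m$, so the monotone class theorem extends (11) to all $E$. ∎

Call a family $X_T\ge0$ *tight* if $\lim_{A\to\infty}\limsup_{T\to\infty}\Pr(X_T>A)=0$. By (11), tightness or convergence in probability under every $\mathbb Q_I$ implies the same under $\mathbb P$.

### The snapshot

Set
$$T'=(1-\kappa)T,\qquad J=\max\{j:cj+B_j\le T'\},\qquad\eta=\frac{1-\kappa}{c+x_\theta}.$$
We work on the event $B_0\le T'$, where $J$ is defined. Its probability tends to one, and $J/T\to\eta$ almost surely.

Define the *ideal snapshot* $\tilde V_T$ as the union of three sets:

1. the nodes $u\in H_J$ with $\sigma(u)\le B_J+\kappa T$;
2. for each $j>J$, the nodes $u\in S_j$ with $t(\xi_j,u)\le T-cj$;
3. for each $i$, the nodes $u\notin H_J$ at most $k_i$ generations below $y_i$ with $t(y_i,u)\le\min\{s_i,\ T-c_1\ell_i\}$.

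In the truncated version, the first set is restricted to nodes within $J$ hops of $\xi_J$, and the second to nodes within $j$ hops of $\xi_j$.

**Lemma B.3.** *Under $\mathbb P$, almost surely $V_T=\tilde V_T$ for all large $T$.*

*Proof.* By Lemma B.2, every sufficiently late stage is covered and has a fast path, so it lasts $s_i\le c_1k_i-1$. The finite lateness of the early stages is therefore eventually cleared. From then on, stage $i$ starts at $c_1\ell_i$, and for large $i$ it ends by $c_1\ell_{i+1}\le c\ell_i$. Hence $r_j=cj$ for all large $j$.

For large $T$, the minimum in (7) at $s=T$ is thus $T-cj$ when $j>J$, and $B_j+\kappa T$ when $j\le J$. The latter includes the finitely many branches released late, because $\kappa<1$. By (4), step 3 of the protocol accounts for exactly the first two sets. The hop restrictions agree, since a node of $S_j$ with $j\le J$ is within $j$ hops of $\xi_j$ exactly when it is within $J$ hops of $\xi_J$.

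A node $u$ scouted in a covered stage $i$ lies in some $S_j$ with $j\ge\ell_i$. It is within $k_i\le j$ hops of $\xi_j$, and $t(\xi_j,u)\le s_i\le B_j$. Thus scouted nodes in $H_J$ already belong to the first set, as do the spine nodes in $H_J$.

Only stages with $\ell_{i+1}>J$ reach outside $H_J$. For large $T$, these stages are covered, start on time and find a fast path. They contribute exactly the third set. ∎

**Lemma B.4.** *Let $f(G,S,v)\ge0$ be invariant under isomorphisms. Under $\mathbb Q_I$ there is a $\sigma$-field $\mathcal H$, not depending on $f$, that determines $|\tilde V_T|$ and $|\mathcal C_J|$ and satisfies*
$$\mathbb E_{\mathbb Q_I}\big[f(G,\tilde V_T,v^*)\mid\mathcal H\big]\le\frac1{|\mathcal C_J|}\sum_v f(G,\tilde V_T,v).$$

*Proof.* Let $O_j$ consist of the subtree of $\xi_{j+1}$ with its spine and delays, the true delays on all spine links, and the forged delays $\hat\tau_{j+1},\hat\tau_{j+2},\dots$. Under an unbiased law, $O_j$ is independent of the triple $(\mathbf t,U,B_j)$ of Proposition 2.2. So $U$ is uniform on $\mathcal C_j$ given $(\mathbf t,B_j,O_j)$.

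The event $\{J=j\}$ is determined by $B_j$ and $\hat\tau_{j+1}$. On that event, a copy of $(G,\tilde V_T)$ can be built from $(\mathbf t,B_j,O_j)$ without knowing $U$. Indeed, $G$ is obtained by joining the root of $\mathbf t$ to $\xi_{j+1}$. The first set in $\tilde V_T$ depends only on $(\mathbf t,B_j)$, and the other two depend only on $O_j$.

Let $\mathcal H$ be generated by $J$ and these data. The conditional expectation is the average of $f$ over $\mathcal C_J$, which gives the bound. ∎

### Spreading rate

Define
$$R_j=e^{j\psi(\theta)+\theta(T'-cj)},\qquad w_s=1+\sqrt{s\operatorname{Var}\hat\tau}.$$
The variable $\hat\tau$ has all moments, because $\mathbb Ee^{\theta\hat\tau}=1/\mathbb Ee^{-\theta\tau}<\infty$. Almost surely,
$$T^{-1}\log R_J\to\eta\,(\psi(\theta)+\theta x_\theta)>0. \tag{14}$$

**Lemma B.5.** *The following hold under every $\mathbb Q_I$, and hence under $\mathbb P$.*

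*(a) The family $R_J/(w_T|\mathcal C_J|)$ is tight.*

*(b) In the truncated version with $\theta=\alpha^*$ and $\kappa=0$, the family $w_T|\tilde V_T|/R_J$ is tight.*

*Proof.* (a) The sequence $cj+B_j$ is increasing. Its $j$th term has mean $(c+x_\theta)j+1/\theta$ and variance $\theta^{-2}+j\operatorname{Var}\hat\tau$. For large $A$, Chebyshev's inequality gives
$$\limsup_T\ \mathbb Q_I(|J-\eta T|>Aw_T)\le C/A^2 .$$
For fixed $j$ and $\rho>0$, summing (5) over $u$ gives
$$\begin{aligned}\mathbb Q_I(J=j,\ |\mathcal C_j|\le\rho R_j)&\le\rho R_j\int_{z\le T'-cj}\theta e^{-\theta z-j\psi(\theta)}\,\mathbb P(c+\hat\tau>T'-cj-z)\,dz\\&=\rho\int_0^\infty\theta e^{\theta s}\,\mathbb P(c+\hat\tau>s)\,ds\ \le\ \rho\,\mathbb Ee^{\theta(c+\hat\tau)}.\end{aligned}$$
Take $\rho=1/(A^2w_T)$ and sum over the at most $2Aw_T+1$ values of $j$ within $Aw_T$ of $\eta T$. The total is $O(1/A)$, which proves (a).

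(b) The sum $\hat\tau_1+\dots+\hat\tau_k$ lies in any given unit interval with probability at most $C/w_k$. This follows from the Berry–Esseen theorem, and is trivial if $\hat\tau$ is constant. Undoing the exponential tilt and summing over the unit intervals below $z$ gives
$$\mu^k\,\mathbb P(\tau_1+\dots+\tau_k\le z)\le Ce^{k\psi(\theta)+\theta z}/w_k .$$
We have $\psi(\theta)>0$ and $w_j\le w_kw_{j-k}$. Summing over $k\le j$ therefore shows that the expected number of $u\in S_j$ within $j$ hops of $\xi_j$ and with $t(\xi_j,u)\le z$ is at most $Ce^{j\psi(\theta)+\theta z}/w_j$.

Condition on the budgets, which are independent of the side branches. For $j\le J$, take $z=T-cJ\ge B_j$. These branches contribute at most $CR_J/w_J$ in total to the expected size of $\tilde V_T$. For $j>J$, take $z=T-cj$. Since $\psi(\theta)=a\theta$,
$$R_j=R_J\,e^{-\theta(c-a)(j-J)},$$
so these branches also contribute at most $CR_J/w_J$.

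Finally, the stages with $c_1\ell_i\le T$ have $k_i=o(T)$ uniformly. The third set in $\tilde V_T$ thus has $e^{o(T)}$ nodes, which is negligible by (14). Markov's inequality and $J/T\to\eta$ complete the proof. ∎

### Probability of detection and conclusion

**Part (a).** Apply Lemma B.1 with $g=0$, where $\beta^*(0)=\alpha^*$. Inserting the resulting adversary in (1) gives
$$\mathbb P(N_T>e^{(\alpha^*+2\varepsilon)T})\le\delta+Ce^{-\varepsilon T}+o(1).$$
Since $\delta$ and $\varepsilon$ are arbitrary, the second claim follows.

**Part (b).** We have $\mathcal C_J\subseteq\tilde V_T$. Lemmas B.3 and B.5 and equation (14) therefore give the stated limit of $T^{-1}\log N_T$. Lemma B.5 also shows that $|\tilde V_T|/|\mathcal C_J|$ is tight. Given $\delta$, we can thus choose $I$ and $A$ so that
$$E_T=\mathcal A_I\cap\{B_0\le T',\ V_T=\tilde V_T,\ |\tilde V_T|\le A|\mathcal C_J|\}$$
has probability at least $1-\delta$ for large $T$.

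Fix an adversary, and let $L$ be its list on input $(G,S)$. Take $L=S$ on inputs for which it is undefined. Put
$$f(G,S,v)=|S|\;\mathbb E\big[\mathbf 1\{v\in L\}/|L|\big],$$
where the expectation is over the adversary's own randomness. This function is invariant, and $\sum_vf(G,S,v)\le|S|$. By (11) and Lemma B.4, the left side of (1) is at most
$$C_I\,\mathbb E_{\mathbb Q_I}\Big[f(G,\tilde V_T,v^*)\,\mathbf 1\{|\tilde V_T|\le A|\mathcal C_J|\}\Big]\le C_IA .$$

**Part (c).** The function $\psi(\theta)-a\theta$ is strictly decreasing and is negative at $\alpha$, so $\alpha^*<\alpha$. Convexity gives $\psi(\lambda)\ge x_\alpha(\alpha-\lambda)$ for all $\lambda>0$. Hence $a\le x_\alpha$, and
$$\psi(\alpha/2)\ge x_\alpha\alpha/2\ge a\alpha/2 .$$
This shows that $\alpha^*\ge\alpha/2$. If $\tau$ is not constant, then $\psi$ is strictly convex and the first inequality is strict. If $\tau$ is constant, then $a=\tau$ and $\alpha^*=\alpha/2$. ∎

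## Appendix C. Proof of Theorem 4.1

**Converse.** Let $(g,\beta)$ be achievable. Lemma B.1 gives $g\le\alpha$. Applied at $\max\{g-\varepsilon,0\}$, it also gives $\beta\le\beta^*(\max\{g-\varepsilon,0\})$. Continuity yields $\beta\le\beta^*(g)$.

For the other direction, we first show that untruncated backdated diffusion achieves the pair
$$\big(\alpha(1-c\eta),\ \ \eta\,(\psi(\theta)+\theta x_\theta)\big). \tag{15}$$

**Probability of detection.** Let $\beta$ be the second coordinate of (15). Let $f(G,S,v)$ be the probability that the adversary's list contains $v$ and has at most $e^{(\beta-\varepsilon)T}$ nodes. Then $\sum_vf\le e^{(\beta-\varepsilon)T}$.

By (14) and Lemma B.5(a), $|\mathcal C_J|\ge e^{(\beta-\varepsilon/2)T}$ with probability tending to one. Lemma B.4 and $f\le1$ then give $\mathbb E_{\mathbb Q_I}f(G,\tilde V_T,v^*)\to0$ for each $I$. By Lemmas B.2 and B.3, $\mathbb Ef(G,V_T,v^*)\to0$.

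**Spreading rate.** We use the classical fact that, below an ordinary node, the number of nodes within delay $z$ is almost surely at least $e^{\alpha z-o(z)}$. Here is a short proof.

The right side of (6) at $x=x_\alpha$ equals $\alpha x_\alpha$. Fix $\varepsilon\in(0,\alpha)$ and take $k$ large. The nodes reached by consecutive groups of $k$ links, each of total delay at most $kx_\alpha$, form a Galton–Watson process. Its offspring number is bounded and has mean at least $e^{(\alpha-\varepsilon)kx_\alpha}$. Its normalized generation sizes form an $L^2$-bounded martingale, so they have a positive limit with positive probability. The generation sizes of the underlying tree tend to infinity, so almost surely some node starts a process with a positive limit. That node is at finite delay, and $\varepsilon$ is arbitrary, which proves the fact.

Under $\mathbb Q_I$, let $j\le J$ be the last index with $\deg(\xi_j)\ge3$. It exists with probability tending to one, and $J-j$ is tight. The first child of $\xi_j$ off the spine roots an ordinary tree, independent of the budgets. The set $\tilde V_T$ contains every node $u$ of this tree with $t(\xi_j,u)\le B_j+\kappa T$. Moreover,
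$$\frac{B_j+\kappa T}{T}\to\eta x_\theta+\kappa=1-c\eta\quad\text{in probability.}$$
The fact above, with Lemmas B.2 and B.3, gives the first coordinate of (15).

**Matching the converse.** Put $\eta_\theta=1/(a+x_\theta)$, which is continuous and nondecreasing in $\theta$. Let $c\downarrow a$ and vary $\kappa\in(0,1)$. The closure of the pairs (15) then contains
$$\Big(\alpha(1-a\eta),\ \ \eta(\psi(\theta)-a\theta)+\theta\,\frac{\eta}{\eta_\theta}\Big)\qquad\text{for all }0<\theta\le\alpha^*,\ \ 0\le\eta\le\eta_\theta .$$
Fix $g\in[0,\alpha]$, and let $\bar\eta=(\alpha-g)/(a\alpha)$. There are three cases.

- If $\bar\eta\ge\eta_{\alpha^*}$, take $\theta=\alpha^*$ and $\eta=\eta_{\alpha^*}$. The first coordinate is at least $g$, and the second is $\alpha^*\ge\beta^*(g)$.
- If $\bar\eta=\eta_\theta$ for some $\theta\in(0,\alpha^*)$, take this $\theta$ and $\eta=\bar\eta$. The first coordinate is $g$. The second is the bracket in (8), so it is at least $\beta^*(g)$.
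- Otherwise, $\bar\eta<\eta_\theta$ for all $\theta\in(0,\alpha^*]$. Take $\eta=\bar\eta$. The first coordinate is $g$ and the second is at least $\beta^*(g)-\theta$. Let $\theta\downarrow0$.

Lowering either coordinate preserves achievability, so the whole region is obtained. Finally, when $\kappa>0$ the right side of (7) tends to infinity, so every node eventually receives the message. ∎
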